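# Estimating the gene network of a rare cell type from bulk expression data: an inverse-square abundance law for well-connected sparse networks with marker genes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many cell types of interest in disease make up a small proportion $m$ of a tissue. We ask how many bulk samples, with known cell type proportions, are needed to estimate the co-expression network of such a cell type over $p$ genes. If the correlation matrix is only assumed to be sparse, every method needs order $m^{-4}\log p$ samples. We show that marker genes can lower the exponent from four to two for the entire network, including the edges between genes that are not markers.

The target cell type is assumed to have a well-conditioned precision matrix of bounded degree, with edge weights bounded away from zero. No sparsity is required of the other cell types. If the target graph satisfies an expansion condition and a random fraction $\epsilon$ of the genes are markers, a polynomial-time estimator recovers the graph exactly from $m^{-2}(\epsilon^{-1}\log p)^{O(1)}$ samples. This holds for all admissible edge weights, and almost all graphs with prescribed bounded degrees of at least five meet the expansion condition. The exponent two cannot be improved. For arbitrarily placed markers, we characterize the graphs on which the estimator's key condition holds for almost all weights.

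**Keywords:** bulk RNA-seq; deconvolution; graphical models; marker genes; minimax rates; rare cell types.

## 1 Introduction

Genes are coordinated differently in different cell types, and the cell types that matter most for a disease are often not the most numerous. Microglia, for example, are central to the genetics of Alzheimer's disease but form a small part of the cortex. Large cohorts mostly measure bulk tissue, so it is important to know how much these data reveal about the network of a rare cell type.

Su et al. (2021) introduced CSNet, which regresses products of bulk residuals on squared cell type proportions and thresholds the result. Their theory treats the abundances as constants. In their analysis of 541 brain samples, microglia had average proportion 0.08, and the thresholded microglial network was close to diagonal. One microglial module appeared before thresholding, and nine of its fifteen genes are known to be specific to microglia. Related methods estimate sample-level profiles (Rahmani et al., 2019; Wang et al., 2021) or account for error in the proportions (Cai et al., 2022). Marker genes have long been used to estimate proportions and cell-type-specific means (Kuhn et al., 2011). To our knowledge, the optimal dependence of network estimation on abundance has not been determined.

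The microglial findings fit a simple calculation. A cell type of abundance $m$ contributes order $m^2$ to the bulk correlation of two ordinary genes, and detecting this takes order $m^{-4}$ samples. If one gene is a marker, the contribution is of order $m$. If both are markers, it is of order one. At $m=0.08$, the factors $m^{-4}$ and $m^{-2}$ are about 24,000 and 156. The difficulty is that almost all gene pairs contain no marker.

We show that these pairs need not be measured. When the precision matrix of the target cell type is sparse, its non-marker columns are sparse null vectors of the marker rows of the covariance matrix. Our estimator, `MarkNet`, finds these vectors, decides which gene each belongs to, and assembles the network.

The main step is to prove that a small fraction of markers determines these vectors stably. We prove this for randomly placed markers on expanding graphs of bounded degree, for all well-conditioned weights bounded away from zero. No faithfulness or incoherence condition is needed. Lower bounds show that the resulting exponent is optimal, and that neither markers nor a sparse precision matrix can achieve it alone.

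The closest work concerns graphical models with incomplete or corrupted covariances. Vinci et al. (2019) consider variable pairs that are never observed together, and recover a superset of the edges among those pairs. Lugosi et al. (2021) recover graphs of small treewidth from adaptively chosen covariance entries. Katiyar et al. (2019) treat trees with diagonal noise, and Janzamin and Anandkumar (2014) allow a structured sparse residual. Here the whole covariance block of the non-markers is unavailable, and we recover its edges exactly. Sparse null bases and the greedy selection of sparse vectors appear in Coleman and Pothen (1986) and Spielman et al. (2012). An assignment step related to ours appears in Shimizu et al. (2006).

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the supplement.

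## 2 Model and Estimation

### 2.1 Problem formulation

As in Su et al. (2021), we observe

$$
x_i=\sum_{k=1}^K\pi_{ik}x_i^{(k)}\in\mathbb R^p,\qquad i\in[n]=\{1,\dots,n\}. \tag{1}
$$

The proportions $\pi_{ik}$ are known, nonrandom and nonnegative, and they sum to one in each sample. The tuples $(x_i^{(1)},\dots,x_i^{(K)})$ are independent and identically distributed. Cell type 1 is the target, and $\pi_{i1}\le m\le 1/2$ for all $i$.

Let $\Sigma$, $R$ and $\Omega=\Sigma^{-1}$ be the covariance, correlation and precision matrices of the target. Write $\omega_j$ for the $j$th column of $\Omega$. The graph $G$ joins distinct genes $j,l$ when $\Omega_{jl}\ne0$. We write $\deg j$ for the degree of $j$, and $N[j]$ for $j$ together with its neighbors. The boundary $\partial A$ of a set $A$ consists of the genes outside $A$ with a neighbor in $A$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

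A known set $S\subset[p]$ of *markers* varies little in the other cell types, as quantified in Assumption 1. Let $U=[p]\setminus S$, and let $\Gamma=\Sigma_{S,[p]}$ collect the marker rows of $\Sigma$. Our goal is to estimate $G$ and all of $R$.

### 2.2 Estimating $R$ from the marker rows

Let $\mathcal P$ be a known set of pairs of cell types that contains $(1,1)$, such that $\mathrm{Cov}(x^{(k)}_{i,S},x_i^{(l)})=0$ whenever $(k,l)\notin\mathcal P$. Choose weights $a_1,\dots,a_n$ satisfying

$$
\sum_i a_i\pi_{ik}\pi_{il}=\mathbf 1\{k=l=1\},\qquad (k,l)\in\mathcal P. \tag{2}
$$

Let $\hat z_{ij}$ be the residuals from the least squares regression of gene $j$ on the proportions, and set

$$
\hat\Gamma_{sj}=\sum_i a_i\hat z_{is}\hat z_{ij},\qquad s\in S,\ j\in[p]. \tag{3}
$$

For independent cell types and least squares weights, these are the marker rows of the unthresholded CSNet covariance estimate.

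The rest of the procedure uses only $\hat\Gamma$. It rests on the identities

$$
\Gamma\omega_j=0\quad(j\in U),\qquad \Gamma\omega_s=e_s\quad(s\in S), \tag{4}
$$

where $e_s$ is a coordinate vector. Thus the markers act as instruments in the regression of each gene on its neighbors. Given a degree bound $d$, a constant $\kappa\in(0,1/2]$ and a tolerance $\lambda$, `MarkNet` proceeds as follows.

1. **Find candidates.** For each set $B$ with $1\le|B|\le d+1$, look for a vector $v$ with support $B$ such that $\kappa\le|v_b|\le1/\kappa$ for $b\in B$ and $\|\hat\Gamma v\|_\infty\le\lambda$. Keep one such vector if any exists.

2. **Select a basis.** Examine the candidates in order of increasing support size. Accept a candidate if its Euclidean distance from the span of those already accepted is at least $\kappa^3/4$.

3. **Assign vectors to genes.** Label the accepted vectors bijectively as $v^j$, $j\in U$, so as to maximize $\prod_{j\in U}|v^j_j|$.

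4. **Fit the marker columns.** For $s\in S$, let $v^s$ be a sparsest vector, with at most $d+1$ nonzero entries, such that $\|v^s\|_\infty\le1/\kappa$ and $\|\hat\Gamma v^s-e_s\|_\infty\le\lambda$.

5. **Assemble.** Put $\hat b_{jl}=v^j_l/v^j_j$ and $\hat Q_{jl}=\mathrm{sign}(\hat b_{jl})(\hat b_{jl}\hat b_{lj})^{1/2}$. Let $\hat G$ be the graph of $\hat Q$, and let $\hat R$ be the correlation matrix associated with $\hat Q^{-1}$.

If a step is undefined, return the empty graph and the identity matrix.

### 2.3 Time complexity and parameter tuning

For a given support and sign pattern, Steps 1 and 4 are linear feasibility problems in at most $d+1$ variables. Step 3 becomes a linear assignment problem after taking logarithms. The running time is therefore polynomial in $n$ and $p$ for fixed $d$.

The $O(p^{d+1})$ supports can also be screened. Given a constant lower bound on the visibility defined below, Section A1.7 reduces their number to $O(p)$. The theory uses known values of $d$ and $\kappa$, with $\lambda$ proportional to the entrywise error bound for (3).

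## 3 Theoretical Properties

Let $\|X\|_{\psi_1}=\sup_{q\ge1}q^{-1}(\mathbb E|X|^q)^{1/q}$. We assume $p\ge5$ and treat $K,\gamma,d,\kappa$ as fixed. All other quantities may vary.

**Assumption 1.** *Every centered expression level $x_{ij}^{(k)}-\mathbb Ex_{ij}^{(k)}$ has $\psi_1$-norm at most $\gamma$. For some $\tau\in[m,1]$, this norm is at most $\gamma\tau$ when $j\in S$ and $k\ge2$.*

The main case is $\tau=m$. It includes genes expressed only in the target cell type, and it allows some expression elsewhere. At $\tau=1$, the markers have no special property.

**Assumption 2.** *The weights satisfy (2) and $\max_i|a_i|\le\gamma/(nm^2)$.*

This covers two different situations. First, suppose the markers are exclusive to the target and the target is independent of the other cell types. Then we may take $\mathcal P=\{(1,1)\}$ and $a_i=1/\sum_{i'}\pi_{i'1}^2$. It is enough that the mean of $\pi_{i1}^2$ is of order $m^2$, so the proportions need not vary.

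Second, the cell types may be arbitrarily dependent if the proportions do vary. Write $\pi_{i1}=mr_i$ and $\pi_{ik}=(1-mr_i)q_{ik}$ for $k\ge2$. Suppose the empirical second moment matrix of the features $r_i^2$, $r_iq_{ik}$ and $q_{ik}q_{il}$, $2\le k\le l$, has eigenvalues bounded away from zero. After division by the appropriate power of $m$, each product $\pi_{ik}\pi_{il}$ is within $O(m)$ of the corresponding feature. For small $m$, the least squares weights therefore satisfy Assumption 2 with $\mathcal P$ containing all pairs.

**Assumption 3.** *The eigenvalues of $\Omega$ lie in $[\kappa,1/\kappa]$, its nonzero entries are at least $\kappa$ in absolute value, and every gene has between 1 and $d$ neighbors.*

The next quantity measures how well the markers see the network.

**Definition.** *The visibility $\nu=\nu(\Omega,S)$ is the largest number in $[0,1]$ such that*

$$
\max_{s\in S\setminus\{j\}}|(\Sigma v)_s|\ \ge\ \nu\min\{|(\Sigma v)_j|,\ |(\Sigma v)_l|\} \tag{5}
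$$

*for all distinct genes $j,l$ and all vectors $v$ with at most $\deg j+1$ nonzero entries. An empty maximum is zero.*

In words, a short combination of genes that covaries with gene $j$ and with a second gene must covary with some marker other than $j$. Visibility cannot decrease when markers are added, and it is unchanged when the non-markers are relabeled. We first bound the error in terms of $\nu$, and then derive lower bounds on $\nu$ from the graph.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, $\nu>0$ and $n\ge\log^3p$. There are constants $C_1,C_2,C_3$, depending only on $K,\gamma,d,\kappa$, with the following property. Put*

$$
\eta=C_1\frac{\tau}{m^2}\sqrt{\frac{\log p}{n}},\qquad \lambda=\frac{(d+1)\eta}{\kappa}.
$$

*If $n\ge C_2\nu^{-2}\tau^2m^{-4}\log p$, then with probability at least $1-1/p$, we have $\hat G=G$, the matrix $\hat R$ is positive definite, and*

$$
\|\hat R-R\|\le\frac{C_3}{\nu}\,\frac{\tau}{m^2}\sqrt{\frac{\log p}{n}}. \tag{6}
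$$

*The condition $n\ge\log^3p$ can be dropped if Assumption 1 holds for the sub-Gaussian norm.*

For $\tau=m$ and visibility bounded below, the rate is $\{\log p/(nm^2)\}^{1/2}$ for the whole matrix.

Our central result shows that a small random fraction of markers provides visibility. Let $u(A)$ be the number of genes outside $A$ with exactly one neighbor in $A$. For $\alpha\in(0,1]$, call $G$ an *$(\alpha,L)$-expander* if

$$
u(A)\ge\deg j+\alpha(|A|-1)\qquad\text{whenever } j\in A \text{ and } |A|\le L. \tag{7}
$$

**Theorem 3.2.** *(a) Let $\Omega$ be any matrix satisfying Assumption 3. Let each gene be a marker independently with probability $\epsilon$, and put $L=\lceil(3d+5)\epsilon^{-1}\log p\rceil$. If $G$ is an $(\alpha,L)$-expander, then with probability at least $1-1/p$,*

$$
\nu\ge L^{-\beta},\qquad \beta=\frac{4(d+1)}{\alpha}\log\frac{d+1}{\kappa^2}.
$$

*(b) There is $c_d>0$ such that a uniformly random graph with any prescribed degrees in $\{5,\dots,d\}$ is a $(1,c_dp)$-expander with probability tending to one. Every graph with minimum degree at least three and girth greater than $2L$ is a $(1,L)$-expander.*

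Part (a) allows edge weights of any sign, including weights chosen to create cancellations. When $\epsilon$ is small, most genes have no marker among their neighbors, and their edges are still recovered.

For a fixed marker set and a general graph, positive visibility has an exact description.

**Theorem 3.3.** *Let $G$ have no isolated vertices, and consider the condition*

$$
|\partial A|>\deg j\qquad\text{whenever } A\supsetneq\{j\}\text{ and }A\cap S\subseteq\{j\}. \tag{8}
$$

*If (8) holds, then $\nu>0$ on an open set of full measure among the positive definite matrices with graph $G$, and $\nu$ is locally bounded away from zero on that set. If (8) fails, then $\nu=0$ for every such matrix.*

Condition (8) excludes groups of non-markers that lie behind a narrow boundary. Its constants are not uniform in $p$, which is why Theorem 3.2 is needed in high dimensions.

For the lower bounds, consider the *Gaussian experiment*. The cell types are independent and centered Gaussian, and each non-target type has known covariance $\mathrm{diag}(\tau^2I_S,I_U)$. The proportions are arbitrary, subject to $\pi_{i1}\le m$. Assumption 1 holds for a suitable constant $\gamma$.

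**Theorem 3.4.** *In the Gaussian experiment the following statements hold. In (a)–(c), $p$ is sufficiently large and $c>0$ depends only on $K,d,\kappa$.*

*(a) Suppose $|U|\ge p^{1/3}$. For every estimator, there is a correlation matrix $\Sigma=R$ with one nonzero off-diagonal pair such that, with probability at least $1/2$,*

$$
\|\hat R-R\|_{\max}\ge c\min\{1,\ m^{-2}\sqrt{\log p/n}\}.
$$

*(b) Fix any $\Omega$ satisfying Assumption 3. Suppose at least $p^{1/3}$ non-markers have $\|\Gamma e_j\|_2\le g$. If*

$$
n\le\frac{c\log p}{m^4(1+g^2/\tau^2)},
$$

*then every graph estimator errs with probability at least $1/2$ under some relabeling of the non-markers.*

*(c) There are absolute constants $\kappa_0,\nu_0>0$ and $p_0$ such that, when $p_0$ divides $p$, some marker set has the following property. For every estimator there is an $\Omega$, satisfying Assumption 3 with $(d,\kappa)=(5,\kappa_0)$ and having $\nu\ge\nu_0$, such that with probability at least $1/2$,*

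$$
\|\hat R-R\|\ge c\min\{1,\ \tau m^{-2}\sqrt{\log p/n}\}.
$$

*(d) Fix a positive definite $\Omega$, and suppose $\partial A$ is a nonempty clique for some $A\subseteq U$. For every estimator, there is a precision matrix with the same graph and the same $\Gamma$ under which, with probability at least $1/4$,*

$$
\|\hat R-R\|_{\max}\ge c'\min\{1,\ m^{-2}n^{-1/2}\}.
$$

*Here $c'>0$ depends only on $\Omega$, $A$ and $K$.*

Part (a) shows that the fourth power is unavoidable in the sparse correlation class of Su et al. (2021), however good the markers are. In part (b) we may always take $g=1/\kappa$. Hence every network satisfying Assumption 3 with $|U|\ge p^{1/3}$ requires order $\tau^2m^{-4}\log p$ samples, even if it is known up to the labels of its non-markers. At $\tau=1$, this says that a sparse precision matrix alone does not help.

Parts (b) and (c) show that Theorem 3.1 has the optimal dependence on $m$, $\tau$, $n$ and $p$ when visibility is bounded below. Part (d) shows that some condition excluding bottlenecks is needed. It applies, for example, to a leaf that is not a marker.

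**Corollary 3.5.** *In the setting of Theorem 3.2(a), suppose Assumptions 1 and 2 hold with $\tau=m$, conditionally on the markers. Then `MarkNet` recovers $G$ with probability at least $1-2/p$ whenever*

$$
n\ge C L^{2\beta}m^{-2}\log p.
$$

*Conversely, suppose $\epsilon\le1/2$ and $L\le p^{1/8}$. With probability tending to one over the markers, the conclusion of Theorem 3.4(b) holds whenever*

$$
n\le c\min\{L^{\beta'}m^{-2},\ m^{-4}\}\log p,\qquad \beta'=\frac{-2\log(1-\kappa^2)}{\log(d+1)}.
$$

A polynomial cost in $\epsilon^{-1}\log p$ is therefore necessary, although the two exponents do not match.

## 4 Discussion

After (3), the analysis is deterministic. It applies to any estimate of the rows $\Sigma_{S,[p]}$ with small entrywise error. In particular, it covers graphical models in which no two variables outside $S$ are ever observed together. It also covers those in which all variables outside $S$ carry arbitrarily correlated additive noise that is uncorrelated with the signal.

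Several questions remain. Positive visibility is sufficient for the inverse-square rate, but we have not shown that every estimator needs it. Parts of real networks, such as non-marker leaves, will remain subject to the fourth power. We have assumed known proportions and bounded degrees. Finally, our constants, especially $\beta$, are conservative, and we report no simulations or data analysis. The results determine how the sample size scales with abundance, but do not show that a particular cohort is large enough.

## References

Bollobás, B. (1980), "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European Journal of Combinatorics*, 1, 311–316.

Cai, B., Zhang, J., Li, H., Su, C., and Zhao, H. (2022), "Statistical inference of cell-type proportions estimated from bulk expression data," arXiv:2209.04038.

Coleman, T. F. and Pothen, A. (1986), "The null space problem I. Complexity," *SIAM Journal on Algebraic and Discrete Methods*, 7, 527–537.

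Demko, S., Moss, W. F., and Smith, P. W. (1984), "Decay rates for inverses of band matrices," *Mathematics of Computation*, 43, 491–499.

Haussler, D. and Welzl, E. (1987), "ε-nets and simplex range queries," *Discrete & Computational Geometry*, 2, 127–151.

Janzamin, M. and Anandkumar, A. (2014), "High-dimensional covariance decomposition into sparse Markov and independence models," *Journal of Machine Learning Research*, 15; arXiv:1211.0919.

Katiyar, A., Hoffmann, J., and Caramanis, C. (2019), "Robust estimation of tree structured Gaussian graphical models," *International Conference on Machine Learning*.

Kuchibhotla, A. K. and Chakrabortty, A. (2022), "Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression," *Information and Inference*, 11, 1389–1456.

Kuhn, A., Thu, D., Waldvogel, H. J., Faull, R. L. M., and Luthi-Carter, R. (2011), "Population-specific expression analysis (PSEA) reveals molecular changes in diseased brain," *Nature Methods*, 8, 945–947.

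Lugosi, G., Truszkowski, J., Velona, V., and Zwiernik, P. (2021), "Learning partial correlation graphs and graphical models by covariance queries," *Journal of Machine Learning Research*, 22.

Rahmani, E., et al. (2019), "Cell-type-specific resolution epigenetics without the need for cell sorting or single-cell biology," *Nature Communications*, 10, 3417.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006), "A linear non-Gaussian acyclic model for causal discovery," *Journal of Machine Learning Research*, 7, 2003–2030.

Sipser, M. and Spielman, D. A. (1996), "Expander codes," *IEEE Transactions on Information Theory*, 42, 1710–1722.

Spielman, D. A., Wang, H., and Wright, J. (2012), "Exact recovery of sparsely-used dictionaries," *Conference on Learning Theory*.

Su, C., Zhang, J., and Zhao, H. (2021), "Estimating cell-type-specific gene co-expression networks from bulk gene expression data with an application to Alzheimer's disease," preprint.

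Sullivant, S., Talaska, K., and Draisma, J. (2010), "Trek separation for Gaussian graphical models," *The Annals of Statistics*, 38, 1665–1685.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Vinci, G., Dasarathy, G., and Allen, G. I. (2019), "Graph quilting: graphical model selection from partially observed covariances," arXiv:1912.05573.

Wang, J., Roeder, K., and Devlin, B. (2021), "Bayesian estimation of cell type-specific gene expression with prior derived from single-cell data," *Genome Research*, 31.

# Supplementary Materials

## A1 Proofs of Main Results

Constants $C$ may change from line to line. They depend only on $K,\gamma,d,\kappa$ unless stated otherwise. For a vector $y$, we write $y_{-j}$ for the vector with entry $j$ removed.

### A1.1 Technical Lemmas

The following lemmas are proved in Section A1.8. The third is the main ingredient of Theorem 3.2.

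**Lemma A1.1.** *Under Assumptions 1 and 2 with $n\ge\log^3p$, and for $C_1$ sufficiently large, $\|\hat\Gamma-\Gamma\|_{\max}\le\eta$ with probability at least $1-1/p$. In the sub-Gaussian case, $n\ge\log p$ suffices.*

**Lemma A1.2** (cf. Demko et al., 1984). *Under Assumption 3, if every gene in $F$ is at distance at least $\ell$ from the support of $v$, then*

$$
\|(\Sigma v)_F\|_2\le\kappa^{-1}(1-\kappa^2)^\ell\|v\|_2.
$$

**Lemma A1.3.** *Suppose Assumption 3 holds and $G$ is an $(\alpha,L)$-expander with $L\ge3$. Let $v$ have at most $\deg j+1$ nonzero entries, and put $y=\Sigma v$. If $h=\min(|y_j|,|y_l|)>0$ for some $l\ne j$, then more than $L$ genes $x$ satisfy $|y_x|\ge hL^{-\beta}$.*

**Lemma A1.4** (cf. Sullivant et al., 2010). *If a set $X$ meets every path from $A$ to $B$ in $G$, then $\Sigma_{AB}=\Sigma_{AX}\Sigma_{XX}^{-1}\Sigma_{XB}$. Moreover, there is an open set $\mathcal O$ of full measure among the positive definite matrices with graph $G$ on which, for all $A$ and $B$, the rank of $\Sigma_{AB}$ equals the maximum number of vertex-disjoint paths from $A$ to $B$. Paths with a single vertex are allowed.*

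**Lemma A1.5.** *In the Gaussian experiment, let $\Delta$ be the difference of two target covariance matrices, and suppose $\Delta_{SS}=0$. The Kullback–Leibler divergence between the two laws of the data is at most*

$$
8K^2nm^4\left(2\tau^{-2}\|\Delta_{SU}\|_F^2+\|\Delta_{UU}\|_F^2\right).
$$

### A1.2 Proof of Theorem 3.1

We follow the five steps of the estimator, working on the event of Lemma A1.1. Put $\delta=2\lambda/\nu$. By taking $C_2$ large, we may assume that $\delta$ is smaller than any prescribed constant depending on $d$ and $\kappa$.

If $v$ has at most $d+1$ nonzero entries, each bounded by $1/\kappa$, then $\|(\hat\Gamma-\Gamma)v\|_\infty\le\lambda$. By (4), the true columns are therefore feasible in Steps 1 and 4.

Write $y=\Sigma v$. If $v$ has at most $\deg j+1$ nonzero entries and $\|y_{S\setminus\{j\}}\|_\infty\le2\lambda$, then (5) gives

$$
|y_j|\le\delta\qquad\text{or}\qquad\|y_{-j}\|_\infty\le\delta. \tag{S1}
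$$

Also, since $v=\Omega y$,

$$
\|v-y_j\omega_j\|_\infty\le\frac{d+1}{\kappa}\|y_{-j}\|_\infty\qquad\text{for every } v. \tag{S2}
$$

**Step 1.** Every candidate satisfies $\|y_S\|_\infty\le2\lambda\le\delta$. Say that a candidate has *type $j$* if $\|y_{-j}\|_\infty\le\delta$.

Consider a candidate of type $j$. Its nonzero entries are at least $\kappa$ in size, so (S2) gives $|y_j|\ge\kappa^2/2$. In particular, $j\in U$. The nonzero entries of $y_j\omega_j$ are then at least $\kappa^3/2$ in size. Applying (S2) again gives

$$
\mathrm{supp}(v)=N[j],\qquad \|v/y_j-\omega_j\|_2\le C\delta. \tag{S3}
$$

Every $j\in U$ has a candidate of type $j$. Indeed, some candidate $v$ is kept for the support $N[j]$. Adding a large multiple of $\omega_j$ to $v$ makes $|y_j|>\delta$. It does not change $y_{-j}$ or enlarge the support. Hence (S1) gives $\|y_{-j}\|_\infty\le\delta$.

Now consider a candidate with $t$ nonzero entries and no type. Let $J_t=\{j\in U:\deg j+1<t\}$. By (S1) and the bound on $y_S$, we have $|y_j|\le\delta$ for all $j\notin J_t$. At most $(d+1)^\ell$ genes lie at distance less than $\ell$ from the support of $v$. Lemma A1.2 therefore gives

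$$
\mathrm{dist}\big(v,\mathrm{span}\{\omega_j:j\in J_t\}\big)\le\frac{\|y_{J_t^c}\|_2}{\kappa}
\le\frac{\delta(d+1)^{\ell/2}}{\kappa}+\frac{\sqrt{d+1}\,(1-\kappa^2)^\ell}{\kappa^3}
\le\frac{\kappa^3}{8}. \tag{S4}
$$

For the last inequality, first choose $\ell$ depending on $d,\kappa$, and then take $\delta$ small.

**Step 2.** We show by induction along the list that a candidate is accepted exactly when it has a type that has not yet been accepted.

Suppose this holds so far, and let $J$ be the set of accepted types. After rescaling, the accepted vectors are the columns of $\Omega_{[p],J}+E$. By (S3), each row and column of $E$ has at most $d+1$ nonzero entries, all bounded by $C\delta$. Thus $\|E\|\le C\delta$. The smallest singular value of $\Omega_{[p],J}$ is at least $\kappa$, so the orthogonal projectors onto the two column spaces differ by at most $C\delta$. Candidates have bounded norm. The distance used by the algorithm is therefore within $C\delta$ of the distance to $\mathrm{span}\{\omega_j:j\in J\}$.

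There are three cases for the next candidate.

- If it has type $j\in J$, the computed distance is at most $C\delta$, and it is rejected.
- If it has type $j\notin J$, the computed distance is at least $\kappa^3/2-C\delta$, because $\omega_j$ is at distance at least $\kappa$ from the span of the other columns. It is accepted.
- If it has no type and has $t$ nonzero entries, then $J_t\subseteq J$, because all smaller supports have been examined. By (S4), the computed distance is at most $\kappa^3/8+C\delta$, and it is rejected.

Hence exactly one vector of each type $j\in U$ is accepted.

**Step 3.** Let $Q$ be $\Omega$ rescaled symmetrically to have unit diagonal. Its eigenvalues lie in $[\kappa^2,\kappa^{-2}]$, so $|Q_{jl}|\le1-\kappa^2$ for $j\ne l$.

Let $w^j$ be the accepted vector of type $j$. For a permutation $\sigma$ of $U$ that moves $k>0$ genes, (S3) gives

$$
\prod_{j:\sigma(j)\ne j}\frac{|w^j_{\sigma(j)}|}{|w^j_j|}
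\le(1+C\delta)^k\prod_{j:\sigma(j)\ne j}\frac{|\Omega_{j\sigma(j)}|}{\Omega_{jj}}
=(1+C\delta)^k\prod_{j:\sigma(j)\ne j}|Q_{j\sigma(j)}|<1.
$$

The equality holds because $\sigma$ permutes the genes that it moves. The correct assignment is thus the unique maximizer.

**Step 4.** Since $\omega_s$ is feasible, $v^s$ has at most $\deg s+1$ nonzero entries. The vector $y=\Sigma v^s$ satisfies $|y_s-1|\le2\lambda$ and $\|y_{S\setminus\{s\}}\|_\infty\le2\lambda$. By (S1) and (S2), $\|v^s-\omega_s\|_\infty\le C\delta$. The support of $v^s$ therefore contains $N[s]$, and it equals $N[s]$ by counting.

**Step 5.** We have shown that $\hat b_{jl}$ has the same zero pattern and sign as $\Omega_{jl}/\Omega_{jj}$, with relative error at most $C\delta$. It follows that $\hat G=G$, that $\hat Q$ is symmetric, and that $\|\hat Q-Q\|\le C\delta$.

The correlation matrix associated with $Q^{-1}$ is $R$. Inversion and diagonal normalization are Lipschitz in spectral norm on matrices with eigenvalues in $[\kappa^2/2,2\kappa^{-2}]$. Hence $\hat R$ is positive definite and $\|\hat R-R\|\le C\delta$, which is (6). ∎

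### A1.3 Proof of Theorem 3.2

**Part (a).** We use a counting argument of the kind used for ε-nets (Haussler and Welzl, 1987). Let $\mathcal A$ be the family of sets $\{x:|(\Sigma v)_x|\ge1\}$, where $v$ has at most $d+1$ nonzero entries. This family does not depend on the markers.

For $v$ supported in a fixed set of size $d+1$, the set is determined by the signs of $2p$ affine functions of $v$. An arrangement of $N$ hyperplanes in $\mathbb R^k$ has at most $\sum_{i\le k}2^i\binom Ni\le(2N+1)^k$ faces. Therefore

$$
|\mathcal A|\le p^{d+1}(4p+1)^{d+1}\le p^{3d+3}.
$$

If $A\in\mathcal A$ has more than $L$ elements, then $A\setminus\{j\}$ contains no marker with probability at most $e^{-\epsilon L}$. By a union bound over $A$ and $j$, every such set contains a marker, except with probability at most $p^{3d+4}e^{-\epsilon L}\le1/p$.

On this event, take $j,l,v$ as in (5), and let $h$ be the minimum on its right side. If $h>0$, Lemma A1.3 shows that the set in $\mathcal A$ defined by $L^\beta v/h$ has more than $L$ elements. It thus contains a marker other than $j$. This proves (5) with $\nu=L^{-\beta}$.

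**Part (b).** Inequality (7) is an equality when $|A|=1$, so let $a=|A|\ge2$. Let $H$ be the graph on $A\cup\partial A$ formed by the edges that meet $A$. Suppose it has $k$ vertices and $f$ edges, and note that $k\le(d+1)a$. Summing $\deg_H-2$ over its vertices gives

$$
u(A)\ge\sum_{x\in A}(\deg x-2)-2(f-k). \tag{S5}
$$

Every cycle of $H$ has length at most $2a$. Under the girth condition, $H$ is therefore a forest, so $f-k\le-1$. With minimum degree three, (S5) gives (7) with $\alpha=1$.

For the random graph, use the configuration model. With bounded degrees, it is simple with probability bounded away from zero, and it is uniform conditionally on being simple (Bollobás, 1980).

Put $\xi=1/\{4(d+1)\}$ and $r=\lfloor\xi k\rfloor+1$, so that $\xi k<r\le k$. Choosing $k+r$ half-edges and exposing their partners shows that a given set of $k$ vertices spans at least $k+r$ edges with probability at most $2^{dk}(dk/p)^{k+r}$. With $D=e\,2^dd^2$, the expected number of such sets is at most

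$$
D^k(k/p)^r\le(D^{1/\xi}k/p)^r.
$$

For $k\le D^{-1/\xi}p/2$, this is at most $2^{-\xi k}$, and it tends to zero for each fixed $k$. The sum over these $k$ thus tends to zero.

Consequently, with probability tending to one, $f-k\le\lfloor a/4\rfloor$ for every $A$ with $a\le c_dp$, where $c_d=D^{-1/\xi}/\{2(d+1)\}$. For $j\in A$, (S5) now gives

$$
u(A)\ge\deg j-2+3(a-1)-2\lfloor a/4\rfloor\ge\deg j+a-1.\qquad∎
$$

### A1.4 Proof of Theorem 3.3

**Step 1: sufficiency.** Assume (8), and let $\Omega$ belong to the set $\mathcal O$ of Lemma A1.4. Fix $j$ and a set $B$ with $|B|\le\deg j+1$. Put $S'=S\setminus\{j\}$, and let $Z$ be the kernel of $\Sigma_{S'B}$. We claim that every $v\in Z$ satisfies $y_j=0$ or $y_{-j}=0$, where $y=\Sigma v$.

We may assume $Z\ne\{0\}$. Then the maximum number $k$ of disjoint paths from $B$ to $S'$ is at most $\deg j$. By Menger's theorem, a set $X$ of $k$ genes meets all paths from $B$ to $S'$. It has one gene on each of the $k$ disjoint paths. The final segments of those paths link $X$ to $S'$, so $\Sigma_{S'X}$ has full column rank. From

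$$
0=y_{S'}=\Sigma_{S'X}\Sigma_{XX}^{-1}y_X
$$

we obtain $y_X=0$.

Let $A$ be the union of the components of $G-X$ that meet $B$. On any other component $F$, we have $\Omega_{FF}y_F=v_F=0$. Hence $y$ is supported on $A$. The set $A$ avoids $S'$, and $|\partial A|\le|X|\le\deg j$. If $y_j\ne0$, then $j\in A$, and (8) forces $A=\{j\}$. This proves the claim.

For general $v$ supported on $B$, let $v'$ be its orthogonal projection onto $Z$. By the claim, for $l\neq j$,

$$
\min(|y_j|,|y_l|)\le\|\Sigma\|\,\|v-v'\|_2\le\|\Sigma\|\,\|y_{S'}\|_2/\sigma_+,
$$

where $\sigma_+$ is the smallest nonzero singular value of $\Sigma_{S'B}$. If that matrix is zero or empty, the left side is zero. Ranks are constant on $\mathcal O$, so $\sigma_+$ is continuous there. There are finitely many pairs $(j,B)$, and the first assertion follows.

**Step 2: necessity.** Suppose $A$ and $j$ violate (8). For $l\in A$, let $y^l=\Omega_{AA}^{-1}e_l$, extended by zeros, and put $v^l=\Omega y^l$. Then $v^l$ is supported on $\{l\}\cup\partial A$. Also, $y^l_l>0$ and $y^l$ vanishes on $S\setminus\{j\}$.

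If $j$ has a neighbor in $A$, then $y^j_{-j}\ne0$. The vector $v^j$ then shows that $\nu=0$.

Otherwise, $\partial A$ is exactly the set of neighbors of $j$. Choose $l\in A\setminus\{j\}$, and note that $y^l_j=0$. If $v^l$ is nonzero somewhere on $\partial A$, choose $t\ne0$ so that $\omega_j+tv^l$ vanishes there. This vector has at most $\deg j+1$ nonzero entries. Its image $e_j+ty^l$ is nonzero at both $j$ and $l$ and vanishes on $S\setminus\{j\}$, so $\nu=0$.

In the remaining case $v^l=e_l$, so $\Sigma e_l$ vanishes on $S$. Since $l$ is not isolated, $\Sigma e_l$ has a nonzero entry other than its $l$th. Applying (5) at gene $l$ again gives $\nu=0$. ∎

### A1.5 Proof of Theorem 3.4

We use the following form of Fano's inequality. If $M\ge16$ distributions have pairwise divergences at most $(\log M)/4$, then every test errs with probability at least $1/2$ under one of them. If their parameters are pairwise $2\zeta$ apart, every estimator therefore has error at least $\zeta$ with probability at least $1/2$ under one of them.

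**Part (a).** Choose $\lfloor|U|/2\rfloor$ disjoint pairs $\{j,l\}$ in $U$. For each pair, take $\Sigma=I+t(e_je_l^\top+e_le_j^\top)$ with $t\le1/2$. These matrices are $t$ apart in maximum norm. By Lemma A1.5, their divergences are at most $32K^2nm^4t^2$. Take $t$ to be a small multiple of $\min\{1,m^{-2}\sqrt{\log p/n}\}$.

**Part (b).** Among the given non-markers, choose $M\ge p^{1/3}/(d+1)^2$ genes $j_1,\dots,j_M$ at pairwise distance at least three. Let the $t$th model exchange the labels $j_1$ and $j_t$. In that model, the neighbors of $j_1$ are the original neighbors of $j_t$. These sets are nonempty and disjoint, so the $M$ graphs are distinct.

Each exchange fixes $\Sigma_{SS}$ and changes at most two rows and two columns. The difference between any two models therefore satisfies $\|\Delta_{SU}\|_F\le Cg$ and $\|\Delta_{UU}\|_F\le C$. By Lemma A1.5, the divergences are at most $Cnm^4(1+g^2/\tau^2)$. Fano's inequality gives the result.

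**Part (c).** We first construct one block. Take a large even integer $p_0$, a 5-regular graph on $p_0$ genes from Theorem 3.2(b), and $\epsilon$ equal to a large multiple of $p_0^{-1}\log p_0$. Apply Theorem 3.2(a) to the identity minus one tenth of the adjacency matrix. This yields a set $S_0$ of $O(\log p_0)$ markers with positive visibility. Fix $p_0$ so large that $\binom{|S_0|+1}{2}<5p_0/2$.

By Theorem 3.3, this graph and marker set satisfy (8). There is therefore an open set of precision matrices with this graph on which Assumption 3 holds with some $\kappa_0$, and on which $\nu\ge\nu_1>0$. Shrink this set so that the map $\Omega\mapsto\Sigma_{S_0S_0}$ has constant rank. Its fibers then have dimension at least

$$
p_0+5p_0/2-\binom{|S_0|+1}{2}>p_0.
$$

The differential of $\Omega\mapsto R$ vanishes only in the $p_0$ directions that rescale genes. Hence a fiber contains a smooth curve $\Omega_t$ along which $dR/dt\ne0$ at $t=0$.

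Now take $M=p/p_0$ disjoint copies of the block. In the $k$th model, copy $k$ has precision matrix $\Omega_t$ and all other copies have $\Omega_0$.

These models have visibility at least $\nu_0=\kappa_0^2\nu_1/6$. Inequality (5) is immediate if $j$ and $l$ lie in the same block. Suppose they do not, and that $y_l\ne0$. Then $v$ has at most $\deg j$ nonzero entries in the block of $j$, so it vanishes somewhere on $N[j]$. Applying (S2) within that block gives a gene $l'\ne j$ in the block with $|y_{l'}|\ge\kappa_0^2|y_j|/6$. Inequality (5) for $j$ and $l'$ gives the stated bound.

For small $t$, the correlation matrices are separated by a constant multiple of $t$. By Lemma A1.5, the divergences are at most $Cnm^4\tau^{-2}t^2$. Take $t$ to be a small multiple of $\min\{1,\tau m^{-2}\sqrt{\log p/n}\}$.

**Part (d).** Let $\Sigma_t$ be obtained by adding $t\,\Omega_{AA}^{-1}$ to the $A\times A$ block of $\Sigma$. The marker rows do not change. By the Woodbury identity,

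$$
\Sigma_t^{-1}=\Omega-\frac{t}{1+t}\,\Omega_{[p],A}\,\Omega_{AA}^{-1}\,\Omega_{A,[p]}.
$$

Every entry with an index in $A$ is divided by $1+t$. The only other entries that change lie in $\partial A\times\partial A$. Since $\partial A$ is a clique, the graph is unchanged for small $t$.

Because $\partial A$ is nonempty, there are $j\in A$ and $l\notin A$ with $\Sigma_{jl}\ne0$. The entries $\Sigma_{jl}$ and $\Sigma_{ll}$ stay fixed while $\Sigma_{jj}$ increases linearly. Thus $R_{jl}$ has a nonzero derivative at $t=0$.

By Lemma A1.5, the divergence between the models $0$ and $t$ is at most $8K^2nm^4t^2\|\Omega_{AA}^{-1}\|_F^2$. Take $t$ to be a small multiple of $\min\{1,m^{-2}n^{-1/2}\}$, so that this is at most $1/2$. By Pinsker's inequality, every test between the two models errs with probability at least $1/4$ under one of them. ∎

### A1.6 Proof of Corollary 3.5

The first statement combines Theorems 3.1 and 3.2(a). The condition $n\ge\log^3p$ is automatic, since $L\ge\log p$ and $\beta\ge1$.

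For the second statement, let $\ell$ be the largest integer with $(d+1)^\ell\le(8\epsilon)^{-1}\log p$. A greedy packing gives at least $p/(d+1)^{2\ell}\ge p^{3/4}$ disjoint balls of radius $\ell$. Each ball contains no marker with probability at least

$$
\exp\{-2\epsilon(d+1)^\ell\}\ge p^{-1/4},
$$

independently of the others. With probability tending to one, at least $p^{1/3}$ balls therefore contain no marker.

By Lemma A1.2, their centers satisfy $\|\Gamma e_j\|_2\le\kappa^{-1}(1-\kappa^2)^{\ell+1}\le CL^{-\beta'/2}$. Apply Theorem 3.4(b) with this value of $g$ and with $\tau=m$. ∎

### A1.7 Screening the supports

Suppose $\nu\ge\nu_*>0$, where $\nu_*$ is known. Put $\theta=\kappa^3\nu_*/\{7(d+1)^2\}$. The sample size condition of Theorem 3.1, with $\nu_*$ in place of $\nu$, ensures that $\eta\le\theta$. We work on the event of Lemma A1.1.

Form a screening graph by joining $j$ and $l$ if some marker $s$ has $\min(|\hat\Gamma_{sj}|,|\hat\Gamma_{sl}|)\ge2\theta$. Each row of $\Sigma$ has norm at most $1/\kappa$, so this graph has maximum degree at most $(\kappa\theta)^{-4}$. For fixed $\nu_*$, it has $O(p)$ connected sets of size at most $d+1$.

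Every $N[j]$ is such a set. Otherwise we could write $\omega_j=v^1+v^2$, where the two supports are nonempty and disjoint and have no screening edge between them. For each marker $s\ne j$, we have $(\Sigma v^1)_s=-(\Sigma v^2)_s$. On at least one of the two supports, all entries of row $s$ of $\Gamma$ are smaller than $3\theta$ in size. Both quantities are therefore bounded by $3(d+1)\theta/\kappa$.

Since $\Sigma v^1+\Sigma v^2=e_j$, we may assume that $y=\Sigma v^1$ has $|y_j|\ge1/2$. By (5) and (S2), $\|v^1-y_j\omega_j\|_\infty\le3\kappa/7$. On the support of $v^2$, however, this difference is at least $\kappa/2$ in size, a contradiction.

The proof of Theorem 3.1 only requires the searched supports to include every $N[j]$. It therefore remains valid after screening. ∎

### A1.8 Proofs of the technical lemmas

**Proof of Lemma A1.1.** Put $z_{ij}=x_{ij}-\mathbb Ex_{ij}$. Assumption 1 gives $\|z_{ij}\|_{\psi_1}\le\gamma$ for every gene, and $\|z_{is}\|_{\psi_1}\le2\gamma\tau$ for markers. By (2), $\sum_ia_i\mathbb E(z_{is}z_{ij})=\Gamma_{sj}$.

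We use the following case of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If independent centered variables satisfy $(\mathbb E|W_i|^q)^{1/q}\le bq^2$ for all $q\ge1$, then

$$
\Big|\sum_iW_i\Big|\le Cb(\sqrt{nt}+t^2)
$$

with probability at least $1-2e^{-t}$. By the Cauchy–Schwarz inequality, this applies to $W_i=a_i\{z_{is}z_{ij}-\mathbb E(z_{is}z_{ij})\}$ with $b=C\tau/(nm^2)$. Take $t=C\log p$ and use $n\ge\log^3p$. With probability at least $1-1/(2p)$, all these sums are bounded by $C\tau m^{-2}\sqrt{\log p/n}$.

It remains to account for the estimated means. Let $\Pi$ be the projector onto the column space of the proportion matrix. It is nonrandom and has rank at most $K$. Put $D=\mathrm{diag}(a_i)$ and $z_j=(z_{ij})_{i\in[n]}$. Since $\hat z_j=(I-\Pi)z_j$,

$$
\hat z_s^\top D\hat z_j-z_s^\top Dz_j
=-(\Pi z_s)^\top(\Pi Dz_j)-(\Pi Dz_s)^\top(\Pi z_j)+(\Pi z_s)^\top D(\Pi z_j).
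$$

For fixed $w$ and $t\ge1$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives

$$
|w^\top z_j|\le Ct\|w\|_2\max_i\|z_{ij}\|_{\psi_1}
$$

with probability at least $1-2e^{-t}$. Apply this to an orthonormal basis of the range of $\Pi$, and to the images of the basis vectors under $D$. With probability at least $1-1/(2p)$, the three terms above are uniformly bounded by $C\tau\log^2p/(nm^2)$. This is at most $C\tau m^{-2}\sqrt{\log p/n}$.

In the sub-Gaussian case, the products are sub-exponential and the linear forms are sub-Gaussian. The same argument then has $t$ in place of $t^2$, and $\log p$ in place of $\log^2p$. ∎

**Proof of Lemma A1.2.** We have $\Sigma=\kappa\sum_{t\ge0}(I-\kappa\Omega)^t$ and $\|I-\kappa\Omega\|\le1-\kappa^2$. For $t<\ell$, the vector $(I-\kappa\Omega)^tv$ vanishes on $F$. Summing the remaining geometric series gives the bound. ∎

**Proof of Lemma A1.3.** The argument is a quantitative version of the unique-neighbor argument for expander codes (Sipser and Spielman, 1996). We show that the level sets of $y$ grow geometrically.

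*Step 1.* Let $B$ be the support of $v$, and put $\rho=\kappa^2/(d+1)$. Since $v=\Omega y$,

$$
\kappa\|y\|_2^2\le y^\top\Omega y=y_B^\top v_B\le\kappa^{-1}\|y_B\|_2\|y\|_2.
$$

Thus $\|y_B\|_2\ge\kappa^2h$, and some $b\in B$ has $|y_b|\ge\rho h$.

For $t\ge1$, let $A_t=\{x:|y_x|\ge\rho^th\}$. Each $A_t$ contains $j$, $l$ and $b$. In particular, at most $\deg j$ elements of $B$ lie outside $A_t$.

*Step 2.* Suppose $|A_t|\le L$. By (7), at least $\alpha(|A_t|-1)$ genes $x$ lie outside $A_t\cup B$ and have exactly one neighbor $w$ in $A_t$. For each of them, the equation $(\Omega y)_x=0$ gives

$$
\sum_{x'\in N[x]\setminus\{w\}}\Omega_{xx'}y_{x'}=-\Omega_{xw}y_w.
$$

The right side is at least $\kappa\rho^th$ in size. The left side has at most $d$ terms, all indexed outside $A_t$, and its coefficients are bounded by $1/\kappa$. Hence some $x'\in N[x]$ belongs to $A_{t+1}\setminus A_t$.

A given $x'$ can arise from at most $d+1$ genes $x$. Therefore

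$$
|A_{t+1}|-1\ge\Big(1+\frac{\alpha}{d+1}\Big)(|A_t|-1).
$$

Since $|A_1|\ge2$, we obtain $|A_t|>L$ for some

$$
t\le2+\frac{2(d+1)}{\alpha}\log L\le\frac{4(d+1)}{\alpha}\log L.
$$

For this $t$, we have $\rho^t\ge L^{-\beta}$. ∎

**Proof of Lemma A1.4.** The matrix $\Sigma-\Sigma_{[p],X}\Sigma_{XX}^{-1}\Sigma_{X,[p]}$ equals $(\Omega_{X^cX^c})^{-1}$ extended by zeros. It vanishes between different components of $G-X$, which gives the first assertion. By Menger's theorem, the rank of $\Sigma_{AB}$ is then at most the maximum number $k$ of disjoint paths.

For the reverse inequality, take $k$ disjoint paths from $A$ to $B$. Consider the minor of $\Sigma$ with their initial vertices as rows and their final vertices as columns. Set $\Omega$ equal to the identity minus a small positive multiple of the adjacency matrix of these paths. The submatrix is then diagonal with positive entries. The minor is therefore a nonzero rational function of the diagonal entries and edge weights of $\Omega$. Removing the zero sets of finitely many such minors gives $\mathcal O$. ∎

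**Proof of Lemma A1.5.** Let $T=\mathrm{diag}(\tau I_S,I_U)$. The covariance of $T^{-1}x_i$ is

$$
V_i=\pi_{i1}^2T^{-1}\Sigma T^{-1}+\Big(\sum_{k\ge2}\pi_{ik}^2\Big)I\succeq\frac{1}{4K}I.
$$

Define $V_i'$ in the same way for the second model. The divergence for sample $i$ is at most the sum of the divergences in both directions, which is

$$
\tfrac12\mathrm{tr}\{V_i^{-1}(V_i-V_i')V_i'^{-1}(V_i-V_i')\}
\le8K^2\|V_i-V_i'\|_F^2\le8K^2m^4\|T^{-1}\Delta T^{-1}\|_F^2.
$$

Summing over the samples and using $\Delta_{SS}=0$ completes the proof. ∎
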